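# Memory Bounds for Fast Enumeration of Permutations

Claude

*Autonomous unpublished manuscript*

*Summary.* Ryabko's method ranks and unranks permutations of $n$ letters in $(\log n)^{O(1)}$ bit operations per letter, with $n(\log n)^{O(1)}$ bits of memory. We ask how much of this memory can be saved when the code may be chosen freely, the input being read-only and the output write-only and sequential. Let a code of length $\log n!+r$ be decoded in $\tau\le n^{1/4}$ operations per letter with $M$ bits of memory, by a straight-line program or a multihead Turing machine. We prove that $r+M=\Omega(n/(\tau\log\tau)^2)$. In these models, therefore, Ryabko's memory size is optimal up to a polylogarithmic factor among all fast rankings. For Turing machines with one input head, we determine up to such a factor the product of time and memory needed to get $\Omega(n)$ bits below $n\log n$. Random access changes the answer: we construct an error-free code of length $\log n!+o(n)$, with a randomized encoder, which is encoded and decoded with polylogarithmic memory in polylogarithmic expected time per letter.

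## 1. Introduction

A permutation $x=x_1\dots x_n$ of $\{0,\dots,n-1\}$ takes about $n\log n$ bits when its letters are listed. (Logarithms are binary.) Its rank takes only $\lceil\log n!\rceil$ bits, which is about $n\log e$ fewer. Ryabko [1] showed that the lexicographic rank can be computed and inverted in polylog bit operations per letter, where "polylog" stands for $(\log n)^{O(1)}$. This time is within a polylog factor of the size of the input. The other resource estimated in [1] is the memory, which is $n\cdot\mathrm{polylog}$ bits, and here a large improvement is conceivable.

The definition of an enumerative code in [1] does not prescribe the lexicographic order, and other orders can be easier to handle [2]. A lower bound should therefore hold for every code. We consider codes of any length $m$ and call $r=m-\log n!$ the redundancy. The decoder has read-only access to the code word and writes $x_1,\dots,x_n$, in this order, on a write-only output. Its memory size $M$ includes neither input nor output. We obtain three results.

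The first concerns decoders which read the code word in a fixed order, repetitions allowed, and Turing machines with any fixed number of input heads. Straight-line programs of bit operations are of the former kind, and so is the decoder of [1]. If the time per letter is $\tau\le n^{1/4}$, then
$$r+M=\Omega\bigl(n/(\tau\log\tau)^2\bigr).$$
Thus, in these models, every ranking with polylog time per letter needs $n/\mathrm{polylog}$ bits of memory.

The second is sharper and concerns Turing machines with one input head. For fixed $0<\varepsilon<\log e$, decoding any code of length $n\log n-\varepsilon n$ in total time $T$ with memory $M\ge\log n$ requires $TM=\Omega(n^2\log n)$. This is attained up to a polylog factor.

The third shows that the second fails for random-access machines. For every constant $c$ we construct a code of redundancy at most $n/\log^c n$ whose encoder and decoder both use polylog memory and polylog expected time per letter. The encoder is randomized, but decoding is always correct. We do not settle whether such small memory is possible with random access and $r=O(1)$.

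The closest earlier work is on data structures. Munro, Raman, Raman and Rao [3] store a permutation in $\log n!+o(n)$ bits so that each letter is found quickly. This gives a fast decoder with small memory. Their encoder, however, must set the switches of a Beneš network, and we know of no earlier code of this length in which both sides are fast and use polylog memory.

Lower bounds for structures in which each letter is a function of a few fixed cells follow from the work of Viola [4], Yu and Zhan [5], and Alekseev, Göös, Myasnikov, Riazanov and Sokolov [6]. The strongest [6] gives redundancy $n^{1-O(\varepsilon)}$ for $n^\varepsilon$ cells of $\log n$ bits, where $\varepsilon\le10^{-3}$. The obvious reduction does not carry such bounds over to decoders with memory, because storing the memory at regular intervals costs more bits than the bounds provide. Our proof handles memory directly. It also improves the data structure bound of [6] to $n^{1-2\varepsilon-o(1)}$ for every $\varepsilon<1/2$.

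Part 2 explains the ideas. The lower bounds are proved in parts 3 and 4, and the code is constructed in part 5.

## 2. The Main Idea

Let $n$ be even and consider a very simple decoder. It computes the first half of $x$ from the first $m'$ bits of the code word, keeps $M$ bits, and computes the second half from these and the other $m-m'$ bits. Each half has $n!/(n/2)!$ possible values, so both $m'$ and $m-m'+M$ are at least the logarithm of this number. Adding the two inequalities gives
$$r+M\ge\log\binom{n}{n/2}=n-O(\log n).$$
The two halves have no common letter, and this dependence must be paid for by redundancy or by memory.

A decoder which reads bits many times has a third way to pay: two parts of its work can read the same bits. Following Borodin and Cook [7], we divide its work into stages. We then find two stages whose common bits say little about the output of either. Even when those bits are known, the two outputs remain dependent, and this gives the bound.

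To escape the bound, we cut the cycles of the permutation into pieces of length about $D$. For each point we store the name of its piece, which takes about $\log(n/D)$ bits. For each piece we store the order of its points, which takes about $\log(D/e)$ bits per point. The total is close to $\log n!$, and the encoder finds everything by short walks along the cycles.

The decoder must then find all points with a given name, that is, invert a function. Hellman's chains [8] do this with small extra tables. But an encoder with small memory cannot afford to sort the chains by their ends. We avoid the sorting by naming each piece in two ways, so that the encoder can follow the chains backwards and the decoder can follow them forwards.

## 3. A Lower Bound for Fast Decoding

Throughout, $n$ is sufficiently large, and letters are written as words of $\lceil\log n\rceil$ bits. In parts 3 and 4 nothing is assumed about the encoder. We require only that each permutation $x$ have a word $y\in\{0,1\}^m$ which the deterministic decoder turns into $x$ within the stated time and memory, and we fix one such $y$ for each $x$. The memory includes the control state and the positions of the work heads.

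A decoder is *oblivious* with time $T$ if there are fixed addresses $a_1,\dots,a_T$ such that step $t$ reads the bit $y_{a_t}$. The new memory and the output of this step are arbitrary functions of $t$, that bit and the old memory.

We write $H$ for entropy, $I$ for mutual information, and $y_A$ for the bits of $y$ with addresses in $A$. The first lemma is an entropy version of the argument of Babai, Frankl and Simon on set disjointness [9].

**Lemma 1.** *Let $X,X'$ be random words of length $b\le n$ over $n$ letters which never have a letter in common. Let $W$ be a random variable such that $H(X|W)$ and $H(X'|W)$ are at least $b(\log n-1/5)$. Then $I(X;X'|W)\ge b^2/(10n)$.*

Proof. Put $J=I(X;X'|W)$. We may assume $J\le b/5$. Let $q=\lceil n/b\rceil$. Given $(X',W)$, draw $X^1,\dots,X^q$ independently from the conditional distribution of $X$. Let $Z=(X^1,\dots,X^q)$, and let $U$ be the set of letters occurring in $Z$. On the one hand,
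$$H(Z)\ge H(Z|X',W)=q\,(H(X|W)-J)\ge qb(\log n-2/5).$$
On the other hand, since $H(U)\le n\le qb$,
$$H(Z)\le H(U)+qb\,\mathbf E\log|U|\le qb(1+\log\mathbf E|U|).$$
Hence $\mathbf E|U|\ge2^{-7/5}n\ge n/3$. The word $X'$ avoids $U$, so
$$H(X'|Z,W)\le b\,\mathbf E\log(n-|U|)\le b\log(2n/3).$$
By conditional independence, $I(X';Z|W)\le qJ$. Therefore $qJ\ge b(\log(3/2)-1/5)>b/5$, and it remains to use $q\le2n/b$. ∎

For $2\le\tau\le\sqrt n$ define
$$R=\lceil10^8\,\tau\log\tau\rceil,\qquad b=\lfloor n/(100R)\rfloor. \tag{1}$$
Then
$$n/200\le Rb\le n/100,\qquad R\ge2\cdot10^6\,\tau\log(600R). \tag{2}$$
For $k=1,\dots,R$, *block* $k$ of $x$ is the word $x_{(k-1)b+1}\dots x_{kb}$.

**Lemma 2.** *Let a code have redundancy $r$, and let $\mathcal P$ be a set of at least $2^{-s}n!$ permutations. Let $B_1,\dots,B_R$ be sets of addresses with $\sum_k|B_k|\le\tau n$. Suppose that, on $\mathcal P$, block $k$ is a function of $y_{B_k}$ and of a variable $\sigma_k(x)$ with at most $2^\mu$ values. Then*
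$$r+s+2\mu\ge b^2/(10n).$$

Proof. We may assume $r+s+2\mu\le b/100$, since otherwise the claim holds. Let $x$ be uniform on $\mathcal P$, so that
$$H(y)\ge m-r-s. \tag{3}$$
Let $X_k$ be block $k$ with its letters rearranged in a uniformly random order. These orders are independent of $x$ and of each other. Then $X_k$ depends on $y$ only through its set of letters, and (2) gives
$$I(X_k;y)\le\log\binom nb\le b\log(600R). \tag{4}$$

First, as in [6], we set aside the frequently used addresses. Let $\theta=1/(100\log(600R))$, and let $F$ consist of the addresses lying in more than $\theta R$ of the sets $B_k$. By (2),
$$|F|\le\tau n/(\theta R)\le Rb/100.$$
Each value of $(X_1,\dots,X_R)$ has probability at most $2^s(0.99n)^{-Rb}$. Consequently,
$$\sum_kH(X_k|y_F)\ge Rb\log(0.99n)-s-|F|\ge Rb(\log n-0.04). \tag{5}$$

Next we consider the other common addresses, $A_{kl}=(B_k\cap B_l)\setminus F$ for $k\ne l$. The calculation is the one behind Shearer's inequality [10]. Fix $k$. For $a\notin F$ put
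$$\delta_a=1-H\bigl(y_a\mid X_k,\ y_F,\ (y_{a'})_{a'<a}\bigr)\ge0.$$
If $A$ is disjoint from $F$, the chain rule gives
$$I(X_k;y_A|y_F)\le|A|-H(y_A|X_k,y_F)\le\sum_{a\in A}\delta_a.$$
By (3) and (4),
$$\sum_{a\notin F}\delta_a=m-|F|-H(y|X_k,y_F)\le m-H(y|X_k)\le r+s+b\log(600R).$$
An address lies in $A_{kl}$ for at most $\theta R-1\le\theta(R-1)$ values of $l$. Hence
$$\frac1{R-1}\sum_{l\ne k}I(X_k;y_{A_{kl}}|y_F)\le\theta\bigl(r+s+b\log(600R)\bigr)\le0.02\,b. \tag{6}$$

Let $W_{kl}=(y_F,y_{A_{kl}},\sigma_k,\sigma_l)$ and $e_{kl}=b\log n-H(X_k|W_{kl})\ge0$. By (5), (6) and $2\mu\le0.01b$, the average of $e_{kl}$ over ordered pairs is at most $0.07b$. So some pair has $e_{kl}+e_{lk}\le0.14b$. Fix this pair and write $W=W_{kl}$. Different blocks have no common letter, and Lemma 1 yields
$$I(X_k;X_l|W)\ge b^2/(10n).$$

Finally, let $V=B_k\setminus(F\cup B_l)$ and $V'=B_l\setminus(F\cup B_k)$. Apart from their independent random orders, $X_k$ is a function of $(W,y_V)$ and $X_l$ is a function of $(W,y_{V'})$. Thus $I(y_V;y_{V'}|W)\ge b^2/(10n)$. The sets $F,A_{kl},V,V'$ are disjoint. Revealing $W$, then $(y_V,y_{V'})$, and then the remaining bits of $y$, we obtain
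$$H(y)\le m+2\mu-I(y_V;y_{V'}|W).$$
Comparison with (3) finishes the proof. ∎

**Theorem 1.** *Let a code for the permutations of $n$ letters have redundancy $r$.*

*i) Suppose that its decoder is oblivious, or is a Turing machine with a fixed number $h$ of heads on the input tape. If it has memory size $M$ and time at most $\tau n$, where $2\le\tau\le n^{1/4}$, then*
$$r+M=\Omega\bigl(n/(\tau\log\tau)^2\bigr),$$
*with a constant depending only on $h$.*

*ii) Suppose that each letter $x_i$ is a function of at most $\tau$ bits of the code word, whose addresses depend only on $i$, where $2\le\tau\le\sqrt n$. Then $r=\Omega(n/(\tau\log\tau)^2)$.*

Proof. For ii), let $B_k$ consist of the addresses used by the letters of block $k$, and apply Lemma 2 with $s=\mu=0$.

For i), put $h=1$ in the oblivious case. We may assume $m\le n^2$. Define $R$ and $b$ by (1) with $2h\tau$ in place of $\tau$. Let $t_0=1$, and let $t_k$ be the step at which the output of block $k$ is completed. Stage $k$ consists of the steps $t_{k-1},\dots,t_k$, and $B_k$ is the set of addresses read in it. Then $\sum_k|B_k|\le h(\tau n+R)\le2h\tau n$.

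The numbers $t_k$ and the sets $B_k$ can be described by $O(R\log n)$ bits. Indeed, for an oblivious decoder the numbers determine the sets, and for a Turing machine each set is a union of $h$ intervals. Let $\mathcal P$ consist of the permutations with the most frequent description. We can then take $s=O(R\log n)$.

Let $\sigma_k$ record the memory, the positions of the input heads and the length of the output just before stage $k$. It has $\mu=M+O(\log n)$ bits. On $\mathcal P$, the stage can be simulated from $\sigma_k$ and $y_{B_k}$, so Lemma 2 gives
$$r+2M+O(R\log n)\ge n/(4\cdot10^5R^2).$$
Since $R=O(\tau\log\tau)=O(n^{1/4}\log n)$, the term $O(R\log n)$ is negligible compared with the right side. ∎

## 4. Decoding with One Input Head

For one input head, crossing sequences [11] give a stronger bound, which applies even when the redundancy is of order $n$. Put $(n)_j=n(n-1)\cdots(n-j+1)$. With $u=j/n$,
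$$\sum_{i<j}\ln(1-i/n)\ge n\int_0^u\ln(1-t)\,dt=-n\bigl(u+(1-u)\ln(1-u)\bigr)\ge-nu^2.$$
Thus, for $0\le j\le n$,
$$\log(n)_j\ge j\log n-(j^2/n)\log e\ge j\log(n/e). \tag{7}$$

**Theorem 2.** *Consider Turing machines with one input head and any fixed number of work tapes.*

*i) If a code of length $m$ for the permutations of $n$ letters is decoded in time $T$ with memory size $M\ge\log n$, then*
$$m\ge n\log n-O\bigl(\sqrt{TM/\log n}\bigr).$$

*ii) For every power of two $R\le n$ there is a code of redundancy $O(R\log n)$ which is encoded and decoded in time $Rn\cdot\mathrm{polylog}$ with memory size $(n/R)\cdot\mathrm{polylog}$.*

Proof. i) Put $\Gamma=\sqrt{TM/\log n}$. The machine writes at most one bit per step, so $T\ge n\log n$ and $\Gamma\ge\sqrt n$. Since $m\ge\log n!\ge n\log(n/e)$, we may assume $\Gamma\le n$. We may also assume $m\le n\log n$. Let $R=\lceil n/\Gamma\rceil$, so that $R\le2\Gamma$.

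Divide the boundaries between input cells into $R$ consecutive zones of nearly equal size. For a given code word, cut the tape in each zone at a boundary crossed least often. This gives $R+1$ segments of length $O(m/R)$. The total number of visits of the head to these segments is $O(RT/m)$.

Describe a segment by its ends, its contents, the number of visits, and the situation at the start of each visit. A situation consists of the memory, the head position, the length of the output so far, and the bits of the unfinished output letter. It takes $O(M)$ bits. Fix a prefix-free format for such descriptions. Apart from the contents, the $R+1$ descriptions have total length
$$O(MRT/m)=O(\Gamma). \tag{8}$$

From any description we can simulate the visits and obtain the letters completed during them, together with their positions. If a description gives letters at $j$ positions, it agrees with a uniformly random permutation with probability at most $1/(n)_j$. Call it *short* if its length $a$ satisfies $a<\log(n)_j-1$. The probability is then less than $2^{-a-1}$. By Kraft's inequality, some permutation $x$ agrees with no short description.

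For this $x$, let the description of segment $k$ have length $a_k$ and give $j_k$ letters. Then $\sum_kj_k=n$ and $a_k\ge\log(n)_{j_k}-1$. By (8), $a_k=O(m/R+\Gamma)=O(\Gamma\log n)$, so (7) gives $j_k=O(\Gamma)$. Using (7) and (8) again,
$$m+O(\Gamma)\ge\sum_ka_k\ge n\log n-(\log e)\max_kj_k-(R+1)=n\log n-O(\Gamma).$$

ii) Divide the positions into $R$ intervals whose sizes $n_k$ differ by at most one. For each letter $0,\dots,n-1$ in turn, write the number of the interval in which it occurs. Then, for each interval, write the rank of the relative order of its letters, computed as in [1].

The number $n!/\prod_kn_k!$ is the largest of at most $(n+1)^R$ multinomial coefficients whose sum is $R^n$. Hence the length is
$$n\log R+\sum_k\lceil\log n_k!\rceil\le\log n!+O(R\log n).$$
The encoder produces the first part in $R$ scans of its input, each treating about $n/R$ consecutive values, and the second part in one more scan. The decoder uses one scan for each interval. The remaining work consists of $O(R)$ sortings, rankings or unrankings of $O(n/R)$ letters each. ∎

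## 5. Fast Encoding and Decoding with Small Memory

Now the encoder and the decoder are random-access machines. Each has a read-only input and writes its output from left to right without reading it. Fix an integer $c\ge1$. Exponents hidden in "polylog" may depend on $c$.

Let $p$ be the least prime not less than $n$, and put
$$\lambda=\lceil\log p\rceil,\qquad L=\lambda^{c+1},\qquad D=L\lambda,\qquad G=LD.$$
The prime number theorem with its classical error term gives $p-n=O(n/D)$. So $p$ can be found in time $n\cdot\mathrm{polylog}$ and polylog memory by a polynomial-time primality test [12], and
$$\log p!=\log n!+O(n/L). \tag{9}$$
Regard $x$ as the permutation $\pi(i)=x_{i+1}$, and extend it to $\mathbb Z_p$ by fixed points. A *random affine map* is $v\mapsto av+a'$ with independent uniform $a\ne0$ and $a'$. It sends two distinct points to a uniform pair of distinct points.

**Inversion tables.** We use Hellman's chains [8] with a different map at each level, as proposed by Oechslin [13]. Rigorous analysis of chains by limited independence is due to Fiat and Naor [14]. The additional feature needed here is that the builder of the table never evaluates the function.

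**Lemma 3.** *Let $f:\mathbb Z_p\to\mathbb Z_p$ have $|f^{-1}(z)|\le D$ for all $z$. There is a table of $O(p/L)$ bits, depending on a random seed of polylog length, with the following properties.*

*i) The seed is good with probability at least $1-1/p$. One can test whether it is good, and write the table from left to right, with polylog memory. This takes polylog requests for each list $f^{-1}(z)$ and $p\cdot\mathrm{polylog}$ other operations.*

*ii) There is a procedure with polylog memory which reads the table, evaluates $f$, and lists $f^{-1}(z)$ whenever the seed is good. If it is run once for every $z$, the expected number of evaluations at each fixed point is polylog, and the expected number of other operations is $p\cdot\mathrm{polylog}$.*

Proof. Put $\ell=L\lambda^2$, $K=\lfloor p/(2D\ell)\rfloor$ and $J=16D\lambda$. The seed consists of independent random affine maps $h_{j,s}$, where $1\le j\le J$ and $1\le s\le\ell$. A walk of type $j$ passes from level $s-1$ to level $s$ by the rule
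$$v_s=h_{j,s}(z_{s-1}),\qquad z_s=f(v_s).$$
A *chain* is a walk from level $0$ to level $\ell$ with $0\le z_0<K$. It *covers* $v_1,\dots,v_\ell$. The seed is good if every point is covered. The table lists the triples $(j,z_\ell,z_0)$ of all chains, sorted by $(j,z_\ell)$. Its size is $O(JK\lambda)=O(p/L)$.

Condition on the whole course of one chain. The maps remain independent, and each is constrained at one point. Take a second walk of the same type, started at a fixed level from a fixed point different from that of the chain. While the walks are apart, the next point $v_s'$ of the second walk is uniform among the points other than $v_s$. They therefore meet at that level with probability at most $D/p$. Hence
$$\Pr[\text{the walks meet}\mid\text{the course of the chain}]\le\ell D/p. \tag{10}$$

Fix $v$ and $j$, and consider the $K\ell$ events "the chain from $z_0$ has $v_s=v$". Each has probability $1/p$. Two events at different levels have joint probability $1/p^2$. Two at the same level require an earlier meeting, so their joint probability is at most $\ell D/p^2$. Put $q=K\ell/p$, so that $1/(4D)\le q\le1/(2D)$. By inclusion and exclusion, a chain of type $j$ covers $v$ with probability at least
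$$q-(1+D)q^2/2\ge q/2\ge1/(8D).$$
Thus $v$ is uncovered with probability at most $e^{-2\lambda}\le p^{-2}$, and the seed is good with probability at least $1-1/p$.

The predecessors of a point $z$ at level $s$ are the points $h_{j,s}^{-1}(v)$ with $v\in f^{-1}(z)$. To write the table, go through the pairs $(j,z_\ell)$ in order and search backwards, depth first, for all starting points $z_0<K$. To test whether $v$ is covered, search in the same way from $h_{j,s}^{-1}(v)$ at level $s-1$, for all $j$ and $s$. The stack holds at most $\ell$ lists of at most $D$ points. For a fixed type and a fixed initial level, the search trees of different roots are disjoint on every level. So each list is requested $O(J\ell^2)$ times. This proves i).

To list $f^{-1}(z)$, do the following for every $j$ and $s$. Walk from $z$ at level $s$ to level $\ell$, and find by binary search all chains of type $j$ with the same end. Recompute these chains, and keep their covered points $v$ with $f(v)=z$, discarding repetitions. A chain which covers a point of $f^{-1}(z)$ at level $s$ has $z_s=z$, so it is found.

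Now run this for all $z$. The walks from the points $z$ make at most $pJ\ell^2$ evaluations, each at a uniformly distributed point. By (10), conditionally on its course, a chain is recomputed at most $\ell(1+\ell D)$ times in expectation. There are $JK$ chains, and each of the $\ell$ points covered by a chain is uniform. So the expected number of evaluations at any fixed point is at most $J\ell^2+J\ell(1+\ell D)$. The other work is polylog per walk and per evaluation. This proves ii). ∎

**Removing short cycles.** The swap-or-not permutation of $\mathbb Z_p$ consists of an even number $k$ of rounds. Round $i$ replaces $v$ by $K_i-v$ if $F_i(\max(v,K_i-v))=1$, where $K_i$ is a random point and $F_i$ is a random Boolean function. Hoang, Morris and Rogaway [15, Theorem 5] prove that $q$ adaptive queries distinguish it from a uniform permutation with advantage at most
$$\frac{8p^{3/2}}{k+4}\Bigl(\frac{q+p}{2p}\Bigr)^{k/4+1}.$$
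For $q=G$ and a suitable $k=O(\lambda)$ this is at most $1/p$. A query evaluates each $F_i$ once, so $G$-wise independent functions $F_i$ suffice. Call the resulting permutation $\beta$. It has a seed of polylog length, and $\beta$ and $\beta^{-1}$ are computed in polylog time.

We encode $\rho=\pi\circ\beta$. In a uniform permutation, a given point lies on a cycle of length at most $G$ with probability $G/p$. This event is tested by $G$ queries, so for $\rho$ its probability is at most $(G+1)/p$. Therefore the expected number of cycles of $\rho$ is at most $p/G+G+1$.

**Cutting the cycles.** Let $\kappa$ be an independent uniform polynomial of degree at most two over $\mathbb Z_p$. Its values are 3-wise independent. The *key* of $v$ is the pair $(\kappa(v),v)$, and keys are compared lexicographically. A point is *low* if $\kappa(v)<p/G$. The *leader* of a cycle is its point of least key. An *anchor* is a low point or a leader. On each cycle, all anchors have smaller keys than all other points.

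Let $d(v)$ be the least $j\ge0$ for which $\rho^j(v)$ is an anchor. Call $v$ a *marker* if $D$ divides $d(v)$. The *piece* $P(w)$ of a marker $w$ is the sequence $\rho(w),\rho^2(w),\dots$ up to and including the next marker $w'$. For $v\in P(w)$ define
$$f(v)=w,\qquad g(v)=w'.$$
These are the two names of the piece. By walking forwards, the encoder can compute $g$ and list $f^{-1}(w)$. The decoder will be given the means to compute $f$.

For example, let $D=3$, and let the cycle $(4\ 9\ 0\ 7\ 2\ 10\ 5\ 1\ 8\ 3\ 6)$ have the single anchor $6$. Its markers are $9,2,1,6$. Its pieces are $P(6)=(4,9)$, $P(9)=(0,7,2)$, $P(2)=(10,5,1)$ and $P(1)=(8,3,6)$. Here $f(7)=9$ and $g(7)=2$.

Every piece $P(w)$ has at most $D$ points, and exactly $D$ if $w$ is not an anchor. The expected number of anchors is $O(p/G)$. Hence the number $N$ of markers satisfies
$$\mathbf EN\le(p/D)(1+O(1/L)). \tag{11}$$

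If $v$ is not a leader, its *link* is the first anchor after $v$ with a smaller key. Links lead to the leader without passing it. Let $t(v)$ be the least $j\ge1$ such that $\rho^j(v)$ is either $v$ or a low point with a smaller key than $v$. A walk of $t(v)$ steps determines $d(v)$, whether $v$ is a leader, and otherwise its link and the distance to it. We call this walk the *inspection* of $v$.

Going once around the cycle from $v$, call a point a *record* if its key is the least seen so far. Let $u(v)$ be the number of records. The first anchor met is a record, and the links from it pass through the later records. So at most $u(v)$ links lead from $g(v)$ to the leader.

**Lemma 4.** *For each $v$, $\mathbf E\,t(v)=O(G\lambda)$ and $\mathbf E\,u(v)=O(\lambda^2)$.*

Proof. Fix $\rho$, a point $a$ and $j\ge1$ other distinct points. Given $\kappa(a)=z\ge1$, the values at the other points are uniform and pairwise independent. By Chebyshev's inequality, none is below $z$ with probability at most $p/(jz)$. Averaging over $z$, we see that $a$ has the least key with probability at most $(2+\ln p)/j$. Summation over $j$, with $a=\rho^j(v)$, bounds $\mathbf E\,u(v)$.

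By Chebyshev's inequality again, $j$ distinct points include no low point with probability at most $G/j$. If $t(v)>j$, then either $v$ has a smaller key than the next $j$ points, or none of them is low. So $\Pr[t(v)>j]\le(2+\ln p+G)/j$, and we sum over $j<p$. ∎

**The code word.** Let $\gamma$ be one more independent random affine map. The *cell* of a point $w$ is $\lfloor\gamma(w)/G\rfloor$. There are $Q=\lceil p/G\rceil$ cells. Let $\nu(v)$ be the number of markers in the cell of $g(v)$. Then $g(v)$ is specified by two digits: its cell, in radix $Q$, and its place among the markers of that cell in the order of $\gamma$, in radix $\nu(v)$.

The code word consists of all the seeds and four tables.

- Table I has an entry for each marker $w$, in the order of $\gamma(w)$. It holds $w$, and either the link of $w$ with the distance to it or a sign that $w$ is a leader. It also holds the rank of the relative order of the integers in $P(w)$, in $\lceil\log|P(w)|!\rceil$ bits.
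- Table II has an entry for each marker. It holds the leader of its cycle, the distance to that leader, and the preceding marker. The entries are sorted by leader and then by decreasing distance.
- Table III has an entry for each of $\lceil p/D\rceil$ groups of at most $D$ consecutive integers $v$. It holds the digits specifying their values $g(v)$, combined into one mixed-radix integer with the earlier digits less significant.
- Table IV is the table of Lemma 3 for $f$, with an independent seed.

Directories with $O(\lambda)$ bits per entry give the positions of the tables and of their entries. The encoder produces a directory by generating the entries without writing them and counting their bits.

Using Stirling's formula, fix an integer $m$ between $\log n!+n/(2\log^cn)$ and $\log n!+n/\log^cn$. The encoder draws all seeds, tests whether the seed of Table IV is good, and computes the length of the word. If the seed is good and the length is at most $m$, it writes the word and pads it to $m$ bits. Otherwise it starts again.

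To evaluate $f(v)$, the decoder first extracts $g(v)$ from Table III. It takes the digits one at a time; after each cell digit, binary search in Table I gives the next radix and the markers of that cell. It then follows the links from $g(v)$ to the leader and adds up the distances. Table II now gives the marker preceding $g(v)$, which is $f(v)$. The time is $u(v)\cdot\mathrm{polylog}$.

To produce $\pi(i)$, the decoder puts $v=\beta^{-1}(i)$. It takes $w=v$ if $v$ is a marker, and $w=f(v)$ otherwise. It lists $f^{-1}(w)$ by Lemma 3 and arranges the list according to Table I, obtaining $P(w)$. Then $\pi(i)=\rho(v)$ is the first point of $P(w)$ in the former case and the point after $v$ in the latter.

**Theorem 3.** *For each fixed $c$, this code, implemented on random-access machines with a randomized encoder, has the following properties:*

*i) its length is at most $\log n!+n/\log^cn$, and decoding is always correct;*

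*ii) for every permutation, encoding and decoding take $(\log n)^{O(1)}$ bit operations per letter, in expectation over the random choices of the encoder;*

*iii) the memory size of the encoder and of the decoder is $(\log n)^{O(1)}$ bits.*

Proof. Property i) follows from the tests made by the encoder. For iii), each machine holds only the seeds, the stack of Lemma 3, and polylog many numbers of polylog length.

For ii), we first show that an attempt succeeds with probability at least $1/2$. Put
$$Y=\frac1p\sum_vQ\,\nu(v).$$
If $n_a$ points $v$ have $g(v)$ in cell $a$, then that cell contains at least $n_a/D$ markers. By the Cauchy–Schwarz inequality, we always have
$$Y\ge\frac Q{pD}\sum_an_a^2\ge\frac pD.$$
Two distinct points fall into the same cell with probability at most $G/p$, and $\gamma$ is independent of the markers. Hence, by (11),
$$\mathbf EY\le Q\Bigl(1+\frac Gp\,\mathbf EN\Bigr)\le\frac pD\bigl(1+O(1/L)\bigr).$$
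Apply Markov's inequality to $N$ and to $Y-p/D$, and use Lemma 3. With probability at least $1/2$, the seed of Table IV is good, $N=O(p/D)$, and $Y\le(p/D)(1+O(1/L))$.

In this case, concavity of the logarithm bounds the mixed-radix integers of Table III by
$$p\log Y+O(p/D)\le p\log(p/D)+O(p/L)$$
bits. Since $(\log j!)/j$ is nondecreasing, the ranks in Table I take at most
$$(p/D)\log D!+N\le p\log(D/e)+O(p/L)$$
bits. Everything else takes $O(\lambda p/D+p/L)=O(p/L)$ bits. By (9), the total is
$$p\log(p/e)+O(p/L)\le\log n!+O(n/L)\le m,$$
so the attempt succeeds.

Next we bound the time of an attempt. Table I is generated by inspecting $\gamma^{-1}(0),\gamma^{-1}(1),\dots$ and the points of each piece. Table II is generated by finding the leaders in increasing order and going twice around each cycle, first to measure it and then to list its markers. For Table III, the encoder finds $g(v)$ by at most $D$ inspections along the cycle, and then inspects all points of the cell of $g(v)$. A given cell occurs for at most $GD$ points $v$. For Table IV, a request for $f^{-1}(z)$ is answered by inspecting $z$ and, if $z$ is a marker, the points of $P(z)$.

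Thus every point is inspected at most polylog times, whatever the seeds. By Lemma 4, an attempt takes expected time $p\cdot\mathrm{polylog}$. The attempts are independent and their expected number is at most two, so the same bound holds for the encoder.

The decoder lists each set $f^{-1}(w)$ at most $D$ times. The seed of Table IV is independent of $\beta$ and $\kappa$, which determine $f$ and $u$. By Lemmas 3 and 4, the expected time of all listings and evaluations, for unconditioned seeds, is at most
$$\mathrm{polylog}\cdot\sum_v\mathbf E\,u(v)=p\cdot\mathrm{polylog}.$$
Conditioning on a successful attempt at most doubles this. The remaining work is polylog per letter, and $p=O(n)$. ∎
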